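\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ha}{h_\alpha}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{I_{\mathrm{Ham}}}
\newcommand{\Proj}{I_{\mathrm{proj}}}

\begin{document}

\title{When Is a Hamming Code the Most Informative Quantizer of a Binary Symmetric Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Let $Y^n$ be the output of a binary symmetric channel with crossover probability $\alpha\in(0,1/2)$ and uniform input $X^n$. Huleihel and Ordentlich proved that among all $n-1$ bit quantizers $f$, the mutual information $I(f(X^n);Y^n)$ is maximized by dropping a coordinate. For $n-r$ bit quantizers, it is known that decoding a Hamming code can be better than dropping $r$ coordinates. We prove that for $n=2^r-1$, $r\geq16$, and every $\alpha$, one of these two quantizers is exactly optimal. Moreover, for $n=2^r-1$ and any $r$ with $2^r\alpha(1-\alpha)\geq13$, the optimal quantizers are precisely the decoders of perfect single-error-correcting codes. The same holds for every $r\geq4$ when $\alpha$ is close enough to $1/2$. The proof determines the minimal entropy of a noisy subset of size $m\leq n+1$ whenever $m\alpha(1-\alpha)\geq13$. We also find the limiting information loss for fixed $\alpha$ when $r\sim\beta\log_2n$ and $\beta>0$ is not an integer.
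\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X^n$ be uniform on $\{0,1\}^n$, and let $Y^n=X^n\oplus Z^n$, where $Z^n$ is i.i.d.\ $\mathrm{Bernoulli}(\alpha)$, independent of $X^n$, and $0<\alpha<1/2$. We measure information in nats, write $h(\cdot)$ for the binary entropy function, and put
\begin{align*}
\ha\triangleq h(\alpha),\qquad C\triangleq\ln2-\ha,\qquad \theta\triangleq\frac{\alpha}{1-\alpha},\qquad D\triangleq(1-2\alpha)\ln\frac1\theta .
\end{align*}
Thus $C$ is the capacity of the binary symmetric channel (BSC), and $D$ is its capacity per unit cost when only the input $1$ is charged~\cite{verdu}. We ask which $k$-bit quantizer $f$ maximizes $I(f(X^n);Y^n)$.

Projection onto $k$ coordinates achieves $kC$. Courtade and Kumar~\cite{ck} conjectured that this is optimal for $k=1$, and several proofs have recently appeared~\cite{chen,kt,mb,ks,oai}. Huleihel and Ordentlich~\cite{ho} proved that it is optimal for $k=n-1$. Between these extremes projection can be beaten. At a fixed rate $k/n$, this follows from the first-order asymptotics of~\cite{ec,ct}. Chandar and Tchamkerten~\cite{ct} gave explicit examples based on the $[15,11]$ Hamming code and the Golay code, and Mahdavifar and Beirami~\cite{mb} obtained examples for all $k\geq8$ from shortened Hamming codes. These constructions come with no matching converse. To the best of our knowledge, no exact optimizer was known in any case where projection fails.

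In this paper we find such optimizers. Let $k=n-r$ and $n\geq2^r-1$. The \emph{Hamming quantizer} replaces the first $2^r-1$ coordinates by the index of the nearest Hamming codeword, and keeps the other coordinates. Call a point of the cube together with $m-1$ of its neighbors an \emph{$m$-star}. The cells $f^{-1}(j)$ of the Hamming quantizer are $2^r$-stars, and those of the projection are $r$-dimensional subcubes. The two quantizers achieve (see Proposition~\ref{prop:star})
\begin{align*}
\Proj=(n-r)C,\qquad \Ham=nC-(1-2^{-r})D+\E[\Lambda\ln\Lambda],
\end{align*}
where $\Lambda=2^{-r}\left(1+W/\theta+(2^r-1-W)\theta\right)$ and $W\sim\mathrm{Binomial}(2^r-1,\alpha)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n=2^r-1$ and $f:\{0,1\}^n\to\{0,1\}^{n-r}$.
\begin{enumerate}
\item[(a)] If $r\geq16$, then for every $\alpha\in(0,1/2)$,
\begin{align}
I(f(X^n);Y^n)\leq\max\{\Proj,\Ham\},\label{eq:main}
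\end{align}
and equality requires every cell of $f$ to be a $2^r$-star or an $r$-dimensional subcube. If in addition $\alpha\leq2^{-r-3}$, the same is true for every $n\geq2^r-1$.
\item[(b)] Suppose that $2^r\alpha(1-\alpha)\geq13$; or that $r\geq16$ and $\alpha\geq2^{-4r}$; or that $r\geq4$ and $\alpha\geq\alpha_r$, for a suitable constant $\alpha_r<1/2$. Then
\begin{align*}
I(f(X^n);Y^n)\leq\Ham,
\end{align*}
with equality if and only if the cells of $f$ are the decoding balls of a perfect single-error-correcting code.
\end{enumerate}
\end{theorem}

In particular, the $[15,11]$ example of~\cite{ct} is optimal at high noise. Both terms in~\eqref{eq:main} are needed: the projection takes over at the doubly exponentially small noise level $\log_2(1/\alpha)=(1+o(1))2^r/r$ (Remark~\ref{rem:switch}). For $r\leq15$, the theorem covers only the ranges of $\alpha$ listed in (b). We have not optimized the constants.

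One may wonder whether Theorem~\ref{thm:main} follows from sphere packing, as does the optimality of perfect codes for error probability~\cite{vgv}. Such an argument would favor perfect codes at every $\alpha$, and so it cannot apply. We work instead with the following quantity, introduced in~\cite{ho} and computed there for $m\leq4$.

\begin{definition}[Minimal entropy of a noisy subset~\cite{ho}]
With $U_S$ uniform on $S\subset\{0,1\}^n$ and independent of $Z^n$, let $H_m^n(\alpha)\triangleq\min_{|S|=m}H(U_S\oplus Z^n)$.
\end{definition}

Let $B_m\triangleq\{0,e_1,\ldots,e_{m-1}\}$ be the standard $m$-star.

\begin{theorem}\label{thm:H}
Let $m\leq n+1$. If $m\alpha(1-\alpha)\geq13$, or if $m\geq2^{16}$ and $\alpha\geq m^{-4}$, then $H_m^n(\alpha)=H(U_{B_m}\oplus Z^n)$, and the $m$-stars are the only minimizers. If $m\geq2^{16}$, then for every $\alpha$,
\begin{align*}
H_m^n(\alpha)\geq\min\left\{H(U_{B_m}\oplus Z^n),\ n\ha+C\log_2m\right\},
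\end{align*}
with equality when $m$ is a power of $2$.
\end{theorem}

As $\alpha\to1/2$, the leading term of this problem is the minimum average distance problem of Ahlswede and Katona~\cite{ak}. Jaeger, Khelladi and Mollard~\cite{jkm} (see also~\cite{mounits}) showed that stars solve that problem for $m\leq n+1$, $m\neq4,8$. Theorem~\ref{thm:H} is an entropic counterpart of their result, which we do not use.

For other block lengths we obtain asymptotically tight results. Define the loss
\begin{align*}
L(n,r)\triangleq nC-\max_{f:\{0,1\}^n\to\{0,1\}^{n-r}}I(f(X^n);Y^n).
\end{align*}

\begin{theorem}\label{thm:stair}
Fix $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For all $r\geq1$ and $n\geq2^r-1$,
\begin{align*}
(1-2^{-r})D-\frac{4.5\,C}{2^r\alpha(1-\alpha)}\leq L(n,r)\leq(1-2^{-r})D.
\end{align*}
\item[(b)] Let $t\geq1$ be a fixed integer. If $n\to\infty$ with $2^r/n^{t-1}\to\infty$ and $2^r/n^t\to0$, then $L(n,r)\to tD$.
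\end{enumerate}
\end{theorem}

Thus, discarding $r\sim\beta\log_2n$ bits costs $\lceil\beta\rceil D+o(1)$ for non-integer $\beta>0$. Mrs.\ Gerber's Lemma~\cite{wz} gives only the lower bound $\beta D+o(1)$.

From~\cite{ho} we take the reduction to a convexity property of $H_m^n(\alpha)$, and the sufficiency of monotone sets. Enumerating those sets is no longer possible here. Instead, we remove one coordinate at a time, as in inductive proofs of the edge-isoperimetric inequality~\cite{hart}. The main point is that in a large set, a coordinate that carries two or more points costs more per point than a leaf of a star, unless the noise is extremely small.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:H}}\label{sec:proof}

For $S\subset\{0,1\}^n$ define
\begin{align*}
F(S)\triangleq|S|\cdot I(U_S;U_S\oplus Z^n)=|S|\left(H(U_S\oplus Z^n)-n\ha\right),\qquad F(\emptyset)\triangleq0.
\end{align*}
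This quantity is unchanged by isometries of the cube and by appending constant coordinates. A subcube of size $m$ has $F=Cm\log_2m$. Conditioning on the cell that contains $X^n$ gives
\begin{align}
I(f(X^n);Y^n)=nC-2^{-n}\sum_jF(f^{-1}(j)).\label{eq:cells}
\end{align}
The cells have average size $2^r$, but their sizes may differ. We therefore need a supporting line for $F$. The following lemma is proved in Section~\ref{sec:line}.

\begin{lemma}\label{lem:line}
Let $N$ be an integer. In each of the cases below there is a real $\mu$ such that all nonempty $S\subset\{0,1\}^n$ satisfy
\begin{align}
F(S)\geq F^*+\mu(|S|-N).\label{eq:line}
\end{align}
In Cases 1--4, $F^*=F(B_N)$, and equality requires $S$ to be an $N$-star.
\begin{enumerate}
\item $n\leq N-1$ and $N\alpha(1-\alpha)\geq13$.
\item $n\leq N-1$, $N\geq16$, and $\alpha$ is close enough to $1/2$, depending on $N$.
\item $n\leq N-1$, $N\geq2^{16}$, and $\alpha\geq N^{-4}$.
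\item $n$ is arbitrary, $N\geq2^{16}$, and $N^{-4}\leq\alpha\leq1/(8N)$.
\item $n$ is arbitrary, $N\geq2^{16}$, and $\alpha\leq N^{-4}$. Here $F^*=\min\{F(B_N),CN\log_2N\}$, and equality requires $S$ to be an $N$-star or a subcube of size $N$.
\end{enumerate}
\end{lemma}

Take $N=2^r$. Applying~\eqref{eq:line} to a singleton shows that $\mu>0$, and hence that~\eqref{eq:line} holds strictly for $S=\emptyset$. Sum~\eqref{eq:line} over the $2^{n-r}$ cells of $f$. The terms involving $\mu$ cancel, so~\eqref{eq:cells} gives
\begin{align*}
I(f(X^n);Y^n)\leq nC-2^{-r}F^*,
\end{align*}
with equality only if every cell attains equality in~\eqref{eq:line}. We have $\Ham=nC-2^{-r}F(B_N)$ and $\Proj=nC-2^{-r}CN\log_2N$. For $n=N-1$, an $N$-star is a Hamming ball of radius one. Part (b) of Theorem~\ref{thm:main} thus follows from Cases 1--3, and part (a) from Cases 3--5.

For Theorem~\ref{thm:H}, take $N=m=|S|$. By the shifting result recalled below, we may assume that $S$ is monotone. Then $S$ uses at most $m-1$ coordinates, and Cases 1, 3 and 5 apply.

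\section{Properties of $H_m^n(\alpha)$}\label{sec:prop}

We use the notation
\begin{align*}
\kappa\triangleq\frac1{\alpha(1-\alpha)}\geq4,\qquad\chi^2\triangleq(1-2\alpha)^2\kappa=\theta+\frac1\theta-2 .
\end{align*}
Pinsker's inequality gives $\chi^2<2C\kappa$.

A set is \emph{monotone} if it is closed under changing ones to zeros. We need two results of~\cite[Section~III]{ho}. First, $H_m^n(\alpha)$ is non-decreasing in $m$. Second, shifting turns any $S$ into a monotone $S'$ with $|S'|=|S|$ and $F(S')\leq F(S)$.

Equality in the second result implies that $S$ is a translate of $S'$. Indeed, the proof in~\cite{ho} shows that a shift along a coordinate increases the squared posterior bias of that coordinate by the product of two posterior probabilities. These are the probabilities that $U_S$ lies on an edge in that direction of which $S$ contains only the upper endpoint, and only the lower endpoint, respectively. For $0<\alpha<1/2$, the entropy therefore drops strictly unless one of these two types of edges is absent. In that case the shift is the identity or a reflection. It thus suffices to prove Lemma~\ref{lem:line} for monotone sets.

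\begin{definition}[Splitting]
Let $S$ be monotone with $|S|=m$, and let $k$ be a coordinate that is not constant on $S$. The \emph{split} of $S$ at $k$ is the pair $S_0,S_1\subset\{0,1\}^{n-1}$ of its sections at $x_k=0$ and $x_k=1$. We write $b\triangleq|S_1|$.
\end{definition}

Both sections are monotone and $S_1\subset S_0$, so $1\leq b\leq m/2$. A monotone set has a split with $b\geq2$ unless all its points have weight at most one, in which case it is a star. Put $U=U_S$, $V=U\oplus Z^n$, and
\begin{align*}
K(S)\triangleq|S|\cdot H(U|V)=|S|\ln|S|-F(S).
\end{align*}
By the chain rule,
\begin{align}
F(S)&=F(S_0)+F(S_1)+mI(U_k;V),\label{eq:chainF}\\
K(S)&=K(S_0)+K(S_1)+mH(U_k|V).\label{eq:chainK}
\end{align}
Let $c(p)\triangleq h(\alpha+(1-2\alpha)p)-\ha$ be the mutual information across the BSC with a $\mathrm{Bernoulli}(p)$ input, and let $\tau(t)\triangleq t\,c(1/t)$. Since $I(U_k;V)\geq I(U_k;V_k)$,
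\begin{align}
F(S)\geq F(S_0)+F(S_1)+b\,\tau(m/b).\label{eq:split}
\end{align}

\begin{proposition}\label{prop:tau}
On $[2,\infty)$, the function $\tau$ increases from $2C$ to $D$ and is concave in $\ln t$. Moreover,
\begin{align*}
D-\tau(t)\leq\min\left\{\frac{\chi^2}{2t},\ C\,g\!\left(\frac t\kappa\right)\right\},\qquad\text{where}\quad g(z)\triangleq\begin{cases}2+2\ln\frac1{2z},&z\leq1/2,\\ 1/z,&z\geq1/2.\end{cases}
\end{align*}
\end{proposition}

\begin{proof}
Differentiation gives $-c''(s)=w(s)\triangleq1/(\chi^{-2}+s(1-s))$. Also, $c(0)=c'(1/2)=0$, $c'(0)=D$ and $c(1/2)=C$. Hence, for $t\geq2$,
\begin{align}
\tau(t)=\int_0^{1/2}\min\{1,ts\}w(s)\,ds,\qquad t\tau'(t)=t\int_0^{1/t}s\,w(s)\,ds.\label{eq:tauint}
\end{align}
The last expression is the average of the increasing function $sw(s)$ over $[0,1/t]$. It therefore decreases in $t$, and is at most its value $2C$ at $t=2$. Since $w\leq\chi^2$, it is also at most $\chi^2/(2t)\leq C\kappa/t$. Integrating these bounds on $\tau'$ from $t$ to $\infty$ proves the claim.
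\end{proof}

Note that $g$ is decreasing, and that $\int_0^zg=2+\ln(2z)$ for $z\geq1/2$. Define $G(m)\triangleq\sum_{i=2}^m\tau(i)$.

\begin{proposition}[Cost of a split]\label{prop:cost}
Every monotone $S$ satisfies $F(S)\geq G(|S|)$. Every split satisfies
\begin{align}
F(S)-F(S_0)\geq G(b)+b\,\tau(m/b)\geq\sum_{i=m-b+1}^m\tau(i).\label{eq:cost1}
\end{align}
If $b\geq2$ and $m\geq6\kappa$, then also
\begin{align}
F(S)-F(S_0)\geq b\left(D+\tfrac23C\right).\label{eq:cost2}
\end{align}
\end{proposition}

\begin{proof}
Mrs.\ Gerber's Lemma~\cite{wz} states that $c(p)$ is a convex function of $h(p)$ for $p\in[0,1/2]$. Hence $\eta(t)\triangleq c(1/t)/h(1/t)$ is non-increasing for $t\geq2$. We have $\tau(i)=\eta(i)\left(i\ln i-(i-1)\ln(i-1)\right)$. Comparing each $\eta(i)$ with $\eta(m-b+1)$, and using $m/b\leq m-b+1$, we get
\begin{align*}
G(m)-G(m-b)-G(b)\leq\eta(m-b+1)\,m\,h(b/m)\leq\eta(m/b)\,m\,h(b/m)=b\,\tau(m/b).
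\end{align*}
Together with~\eqref{eq:split}, this gives $F(S)\geq G(|S|)$ by induction, and then~\eqref{eq:cost1}.

For~\eqref{eq:cost2}, put $t=m/b\geq6\kappa/b$. Concavity in $\ln t$ gives $\tau(i)+\tau(t)\geq\tau(2)+\tau(it/2)$ for $i\geq2$. Therefore,
\begin{align*}
G(b)+b\tau(t)\geq\tau(t)+\sum_{i=2}^b\left(2C+\tau(it/2)\right)\geq b(D+2C)-C\left[2+g(6/b)+\sum_{i=2}^bg(3i/b)\right].
\end{align*}
It remains to bound the bracket by $4b/3$. For $b=2$ it equals $8/3$. For $b\geq3$ we have
\begin{align*}
2+g(6/b)\leq b\int_0^{1/b}g(3y)\,dy.
\end{align*}
Indeed, for $b\geq6$ the right side equals $2+g(3/b)$. For $b=3,4,5$ it equals $\frac b3(2+\ln\frac6b)$, which exceeds $2+\frac b6$. The bracket is thus at most $b\int_0^1g(3y)\,dy=b(2+\ln6)/3<4b/3$.
\end{proof}

Inequality~\eqref{eq:split} ignores the outputs $V_j$, $j\neq k$, which is too wasteful when $\alpha m$ is small. To treat this regime we pass to likelihood ratios. Let $\ell,\ell_1,\ell_2,\ldots$ be i.i.d., equal to $\theta$ with probability $1-\alpha$ and to $1/\theta$ with probability $\alpha$. Then
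\begin{align*}
\E\ell=1,\qquad\mathrm{Var}(\ell)=\chi^2,\qquad\E[1/\ell]=1+\chi^2,\qquad\E\ln\ell=-D,\qquad\E\ln(1+\ell)=\ha,
\end{align*}
and for every function $\phi$,
\begin{align}
\E[\ell\,\phi(\ell)]=\E\,\phi(1/\ell).\label{eq:tilt}
\end{align}
Let $Q_x$ be the law of $x\oplus Z^n$. Under $Q_0$, the ratios $Q_x/Q_0$ are jointly distributed as $\ell^x\triangleq\prod_{j:x_j=1}\ell_j$. Put $P_S\triangleq\sum_{x\in S}\ell^x$, and
\begin{align*}
\Psi(u,v)\triangleq(u+v)\ln(u+v)-u\ln u-v\ln v,\qquad\psi(u)\triangleq\Psi(u,1)=1+\int_0^1\ln(u+s)\,ds.
\end{align*}
The function $\Psi$ is concave and homogeneous of degree one. For every split, the definition of conditional entropy gives
\begin{align}
mH(U_k|V)=\E\,\Psi(P_{S_0},\ell P_{S_1})\leq b\,\E\,\psi\!\left(\ell\cdot\frac{m-b}b\right),\label{eq:cross}
\end{align}
where the inequality follows from Jensen's inequality and~\eqref{eq:tilt}.

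The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(1)=2\ln2$, $\psi(2)<1.91$, $\psi(3)<2.25$, and $\E\psi(\ell)=2\ha$. Its integral form shows that $\psi(au)\leq\psi(u)+\ln a$ for $a\geq1$. By Jensen's inequality, it also shows that $\psi(i)-\psi(i-1)\geq1/i$. Let $d_b\triangleq\lfloor\log_2(b+1)\rfloor$. Since $\psi(d)\leq0.75d$ for $d\geq3$, the values above give
\begin{align}
\frac{\psi(d_b)}b\leq2\ln2\ \ (b\geq1),\qquad\frac{\psi(d_b)}b\leq\ln2\ \ (b\geq2),\qquad\frac{\psi(d_b)}b\leq\frac{\ln2}2\ \ (b\geq6).\label{eq:db}
\end{align}

\begin{proposition}[Splitting at low noise]\label{prop:low}
Every split satisfies
\begin{align}
mH(U_k|V)\leq2b\ha+(m-2b)\,\alpha\left(\psi(d_b)+b\ha\right).\label{eq:low}
\end{align}
Consequently, every monotone $S$ of size $m$ satisfies
\begin{align}
K(S)\leq\ha m\log_2m+\alpha m^2\left(\ln2+\ha/2\right).\label{eq:crude}
\end{align}
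\end{proposition}

\begin{proof}
Put $A=P_{S_1}$, so that $P_{S_0}=A+\sum_{x\in S_0\setminus S_1}\ell^x$. Since $\Psi$ is concave in its first argument,
\begin{align*}
\Psi(P_{S_0},\ell A)\leq\Psi(A,\ell A)+\sum_{x\in S_0\setminus S_1}\left[\Psi(A+\ell^x,\ell A)-\Psi(A,\ell A)\right].
\end{align*}
The first term has mean $2b\ha$. There are $m-2b$ brackets, and each can be rewritten as $\Psi((1+\ell)A,\ell^x)-\Psi(A,\ell^x)$. By homogeneity and~\eqref{eq:tilt}, its mean is $\E\,\omega(P_{S_1\oplus x})$, where
\begin{align*}
\omega(u)\triangleq\E\left[\psi((1+\ell)u)-\psi(u)\right]=\E\int_0^1\ln\frac{(1+\ell)u+s}{u+s}\,ds.
\end{align*}
The integral shows that $\omega$ is increasing, concave, and at most $\ha$. Furthermore, $1+1/\theta=1/\alpha$ and $u\psi'(u)\leq\psi(u)$, so
\begin{align*}
\omega(u)\leq(1-\alpha)\theta u\psi'(u)+\alpha\left[\psi(u/\alpha)-\psi(u)\right]\leq\alpha\psi(u/\alpha).
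\end{align*}

Fix $x\notin S_1$, and choose a minimal $x'\leq x$ with $x'\notin S_1$. Let $J_0$ be its support. All $2^{|J_0|}-1$ points strictly below $x'$ are in $S_1$, so $|J_0|\leq d_b$. Let $J$ be the union of $J_0$ and the at most $b-1$ coordinates used by $S_1$. If $|J_0|\geq2$, then $S_1$ already uses every coordinate of $J_0$. Hence $|J|\leq b$ in all cases.

For $u\in S_1$, the restrictions of $u\oplus x$ to $J$ are distinct. Each of them has a one in $J_0$, because $x'\not\leq u$. The conditional mean of $P_{S_1\oplus x}$ given $(\ell_j)_{j\in J}$ is therefore at most
\begin{align*}
\prod_{j\in J}(1+\ell_j)-\prod_{j\in J\setminus J_0}(1+\ell_j).
\end{align*}
With probability $\pi=(1-\alpha)^{|J|}\geq1-b\alpha$, all these $\ell_j$ equal $\theta$. The expression is then $(1-(1-\alpha)^{|J_0|})/\pi\leq d_b\alpha/\pi$. By Jensen's inequality,
\begin{align*}
\E\,\omega(P_{S_1\oplus x})\leq\pi\alpha\psi(d_b/\pi)+(1-\pi)\ha\leq\alpha\psi(d_b)+b\alpha\ha,
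\end{align*}
which proves~\eqref{eq:low}.

By~\eqref{eq:db} and $h(p)\geq2p\ln2$ for $p\leq1/2$, the right side of~\eqref{eq:low} is at most $\ha m\,h(b/m)/\ln2+\alpha b(m-b)(2\ln2+\ha)$. Now~\eqref{eq:crude} follows from~\eqref{eq:chainK} by induction.
\end{proof}

We now turn to stars. For $i\geq2$, let $\sigma_i\triangleq F(B_i)-F(B_{i-1})$ and $\delta_i\triangleq K(B_i)-K(B_{i-1})$. Then $\sigma_i+\delta_i=\psi(i-1)$. Splitting off one leaf and using~\eqref{eq:tilt} and~\eqref{eq:cross}, we find
\begin{align*}
\delta_i=\E\,\psi(\ell P),\qquad\text{where }P=1+\ell_1+\cdots+\ell_{i-2}.
\end{align*}
In particular, $\delta_2=2\ha$.

\begin{proposition}[Stars]\label{prop:star}
\leavevmode
\begin{enumerate}
\item[(i)] With $\Lambda=P_{B_m}/m$, we have $F(B_m)=(m-1)D-m\E[\Lambda\ln\Lambda]$. In particular, $(m-1)D-\chi^2\leq F(B_m)\leq(m-1)D$.
\item[(ii)] $\tau(i)\leq\sigma_i\leq D+2\chi^2/(i-1)$.
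\item[(iii)] $\delta_{i+1}-\delta_i\leq\alpha(2\ln2+\ha)$.
\item[(iv)] If $\alpha\leq0.01$ and $W\sim\mathrm{Binomial}(i-2,\alpha)$, then $\delta_i\geq2\ha+(1-\ha)\E\psi(W)$.
\item[(v)] $\E\psi(W)\geq\Pi(\alpha(i-2))$, where $\Pi(\lambda)\triangleq0.93\lambda$ for $\lambda\leq1$, and $\Pi(\lambda)\triangleq0.93+\ln\lambda$ for $\lambda\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Q$ be the law of $V$. We have $I(U;V)=\E\,\KL(Q_U\|Q_0)-\KL(Q\|Q_0)$, and $\KL(Q_x\|Q_0)$ is $D$ times the weight of $x$. Finally, $0\leq\KL(Q\|Q_0)=\E[\Lambda\ln\Lambda]\leq\mathrm{Var}(\Lambda)\leq\chi^2/m$.

(ii) The lower bound is~\eqref{eq:split} with $b=1$. For the upper bound put $j=i-1=\E P$.

Suppose first that $\theta\geq1/2$. The map $y\mapsto\ln(P+se^y)$ is convex, and $\E\ln(1/\ell)=D\geq0$. Hence $\E\ln(\ell P+s)\geq-D+\E\ln(P+s)$. Using $\ln u\leq u-1$ and $P\geq j\theta$, we obtain
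\begin{align*}
\sigma_i-D\leq\int_0^1\E\ln\frac{j+s}{P+s}\,ds\leq\int_0^1\E\frac{(P-j)^2}{(j+s)(P+s)}\,ds\leq\frac{\chi^2}{j\theta}\leq\frac{2\chi^2}j.
\end{align*}

Suppose next that $\theta\leq1/2$, so that $\chi^2\geq1/2$. Let $T=P+1/\ell$. By~\eqref{eq:tilt} and the symmetry among the $j$ variables $\ell,\ell_1,\ldots,\ell_{j-1}$,
\begin{align*}
\E\frac1T=\E\frac\ell{P+\ell}=\frac1j\left(1-\E\frac1{P+\ell}\right)\leq\frac1{j+1}.
\end{align*}
Thus $\E\ln T\geq\ln(j+1)$. Since $1/\ell$ and $1/T$ are oppositely monotone in $\ell$, we also have $\E[1/(\ell T)]\leq(1+\chi^2)/(j+1)$. Now use
\begin{align*}
\psi(u)\geq1+\ln(1+u)-\frac1{1+u},\qquad\psi(j)\leq1+\ln\left(j+\tfrac12\right)\leq1+\ln(j+1)-\frac1{2(j+1)},
\end{align*}
with $u=\ell P$, so that $1+u=\ell T$. This gives $\sigma_i-D\leq(\chi^2+\frac12)/(j+1)\leq2\chi^2/j$.

(iii) Concavity of $\psi$ and $P\geq1$ give $\delta_{i+1}-\delta_i\leq\delta_3-\delta_2$. Apply~\eqref{eq:low} with $m=3$ and $b=1$.

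(iv) Let $W$ count the $\ell_j$ in $P$ that equal $1/\theta$. Then $\theta P\geq\theta+W$. Since $(1-\alpha)\psi(\theta)=\ha$,
\begin{align*}
\delta_i-2\ha\geq(1-\alpha)\E[\psi(\theta+W)-\psi(\theta)]\geq(1-\alpha)\E\psi(W)-\ha\Pr(W\geq1)\geq\left(1-\alpha-\frac{\ha}{2\ln2}\right)\E\psi(W).
\end{align*}
For $\alpha\leq0.01$ we have $\alpha\leq\ha/4$, so the last factor is at least $1-\ha$.

(v) A binomial variable is dominated in the convex order by a Poisson variable $W'$ with the same mean $\lambda$. Hence $\E\psi(W)\geq\E\psi(W')$. For integers $a\geq1$ we have $\psi(a)\geq0.386+\sum_{j\leq a}1/j$. With $\gamma$ denoting Euler's constant,
\begin{align*}
\E\sum_{j\leq W'}\frac1j=\int_0^\lambda\frac{1-e^{-x}}x\,dx=\ln\lambda+\gamma+\int_\lambda^\infty\frac{e^{-x}}x\,dx\geq\ln\lambda+\gamma+\frac{e^{-\lambda}}{\lambda+1}.
\end{align*}
Therefore $\E\psi(W')\geq\ln\lambda+0.963-e^{-\lambda}\left(0.386-\frac1{\lambda+1}\right)$. The subtracted term is negative for $\lambda\leq1.5$, at most $0.136e^{-1.5}$ on $[1.5,3]$, and at most $0.386e^{-3}$ for $\lambda\geq3$. So $\E\psi(W')\geq\ln\lambda+0.93$. For $\lambda\leq1$, use the fact that $\E\psi(W')$ is concave in $\lambda$ and vanishes at $0$.
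\end{proof}

\section{Proof of Lemma~\ref{lem:line}}\label{sec:line}

To \emph{peel} a monotone set, we repeatedly choose a split with $b\geq2$ and replace $S$ by $S_0$, until a star remains. We compare the cost of the removed points with that of the leaves of a star by means of a sequence of prices.

\begin{proposition}[Prices]\label{prop:price}
Suppose that $\nu_2\leq\nu_3\leq\cdots$ satisfy
\begin{enumerate}
\item[(P1)] $F(S)-F(S_0)\geq\sum_{i=m-b+1}^m\nu_i$ for every split with $b\geq2$ in dimension at most $n$;
\item[(P2)] $\sum_{i=s+1}^N(\nu_i-\sigma_i)>0$ for all $1\leq s<N$.
\end{enumerate}
If a monotone $S\subset\{0,1\}^n$ peels down to an $s$-star with $s<N$, then $F(S)>F(B_N)+\nu_N(|S|-N)$. In particular, for $n\leq N-1$, the conclusion of Lemma~\ref{lem:line} holds with $F^*=F(B_N)$ and $\mu=\nu_N$.
\end{proposition}

\begin{proof}
Let $m=|S|$. Applying (P1) at each step gives
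\begin{align}
F(S)\geq F(B_s)+\sum_{i=s+1}^m\nu_i.\label{eq:peel}
\end{align}
The function $\Phi(m)\triangleq\sum_{i=2}^m\nu_i$ is convex, and the right side of~\eqref{eq:peel} equals
\begin{align*}
F(B_N)+\Phi(m)-\Phi(N)+\sum_{i=s+1}^N(\nu_i-\sigma_i)>F(B_N)+\nu_N(m-N).
\end{align*}
Each step removes a coordinate. So if $n\leq N-1$, then $s<N$ unless $S=B_N$.
\end{proof}

\subsection*{Case 1: $N\geq13\kappa$}

Put $m_0=\lceil6\kappa\rceil$, and take
\begin{align}
\nu_i=\tau(i)\quad(i\leq m_0),\qquad\nu_i=D+\tfrac23C\quad(i>m_0).\label{eq:price1}
\end{align}
These prices are non-decreasing. Property (P1) follows from~\eqref{eq:cost1} for $m\leq m_0$, and from~\eqref{eq:cost2} for $m>m_0$.

By Proposition~\ref{prop:star}(ii) and $\chi^2<2C\kappa$, we have $\nu_i\leq\sigma_i$ for $i\leq m_0$, and $\nu_i>\sigma_i$ for $i>m_0$. It thus suffices to check (P2) for $s=1$. By Proposition~\ref{prop:tau},
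\begin{align}
\sum_{i=2}^{m_0}(D-\tau(i))\leq C\kappa\int_0^6g=C\kappa(2+\ln12)<4.5\,C\kappa.\label{eq:deficit}
\end{align}
Moreover, $N-m_0\geq7\kappa-1\geq6.75\kappa$. Hence $\sum_{i=2}^N\nu_i>(N-1)D\geq F(B_N)$, as required.

\subsection*{Case 2: $N\geq16$ and $\alpha$ near $1/2$}

As $\alpha\to1/2$, formula~\eqref{eq:tauint} and Proposition~\ref{prop:star}(i) give
\begin{align*}
\frac{\tau(t)}C\to4-\frac4t,\qquad\frac{F(B_m)}C\to\frac{4(m-1)^2}m,\qquad\frac{\sigma_i}C\to4-\frac4{i(i-1)}.
\end{align*}
Put $\bar\nu_i=4-4/i$ for $i\leq7$, and $\bar\nu_i=5-8/i$ for $i\geq8$. Only finitely many pairs $(m,b)$ occur in dimension $N-1$. It is therefore enough to verify (P1) and (P2) for these non-decreasing prices in the normalized limit. The prices $C(\bar\nu_i-\varepsilon)$, with $\varepsilon>0$ small, then work for all $\alpha$ near $1/2$.

For $m\leq7$, (P1) is~\eqref{eq:cost1}. For $m\geq8$, the middle term of~\eqref{eq:cost1}, divided by $C$, tends to $8b-4\mathsf H_b-4b^2/m$, where $\mathsf H_b=\sum_{j\leq b}1/j$. This is at least $b\bar\nu_m$ provided that
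\begin{align*}
3-\frac{4\mathsf H_b}b\geq\frac{4b-8}m.
\end{align*}
For $b\geq6$ this follows from $m\geq2b$ and $\mathsf H_b\leq1+b/4$. For $b\leq5$ it holds except at $(m,b)=(8,4)$ and $(10,5)$. At these two pairs the limiting costs exceed $15$ and $20$, whereas the sums of prices are below $14$ and $20$, respectively.

The term $\bar\nu_i-\lim\sigma_i/C$ is non-positive for $i\leq7$ and positive for $i\geq8$. So (P2) follows from $\sum_{i=2}^{16}\bar\nu_i>56.3>4\cdot15^2/16$.

\subsection*{Case 3: $N\geq2^{16}$ and $\alpha\geq N^{-4}$}

By Case 1 we may assume that $N<13\kappa$. Then
\begin{align*}
\alpha<2\cdot10^{-4},\qquad8\alpha\leq\ha<0.002,\qquad\alpha\kappa<1.0003,\qquad D>\ln(1/\alpha)-0.004.
\end{align*}
Define $q(\lambda)=3\lambda/4$ for $\lambda\leq4/3$, and $q(\lambda)=1+\ln(3\lambda/4)$ for $\lambda\geq4/3$. This function is increasing and concave, and $\ln\lambda-q(\lambda)$ is non-decreasing. Take
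\begin{align}
\nu_i=\psi(i-1)-q(\alpha i)-\ha(\log_2\kappa+11).\label{eq:price3}
\end{align}
Since $\psi(i-1)-\ln i$ increases to $1$, these prices are non-decreasing, and
\begin{align*}
\nu_i\leq\ln\frac4{3\alpha}<D+\tfrac23C.
\end{align*}
Thus (P1) for $m\geq6\kappa$ follows from~\eqref{eq:cost2}.

Let $m<6\kappa$, and put $\lambda=\alpha m<6.002$ and $y=\alpha b$. In terms of $K$, property (P1) reads
\begin{align}
\frac{K(S)-K(S_0)}b\leq\frac1b\sum_{i=m-b+1}^mq(\alpha i)+\ha(\log_2\kappa+11).\label{eq:P1K}
\end{align}
Apply~\eqref{eq:chainK} and~\eqref{eq:low}, and use~\eqref{eq:crude} for $S_1$. As $b<3\kappa$, we get
\begin{align}
\frac{K(S)-K(S_0)}b&\leq y\ln2+(\lambda-2y)\frac{\psi(d_b)}b+\ha(\log_2b+2+\lambda)\nonumber\\
&\leq y\ln2+(\lambda-2y)\frac{\psi(d_b)}b+\ha(\log_2\kappa+10).\label{eq:perpoint}
\end{align}
We distinguish three situations.
\begin{itemize}
\item Let $b\geq6$. By~\eqref{eq:db}, the first two terms of~\eqref{eq:perpoint} sum to at most $\lambda\ln2/2<0.35\lambda$. By concavity, the average of $q$ in~\eqref{eq:P1K} is at least
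\begin{align*}
\frac{q(\lambda/2)+q(\lambda)}2\geq\lambda\cdot\frac{q(3.001)+q(6.002)}{12.004}>0.35\lambda.
\end{align*}
\item Let $2\leq b\leq5$ and $\lambda\leq2$. The same two terms sum to at most $\lambda\ln2$. This is at most $q(\lambda)$, because $q(2)>2\ln2$.
\item Let $2\leq b\leq5$ and $\lambda\geq2$. We use~\eqref{eq:cross} in place of~\eqref{eq:low}:
\begin{align*}
\frac mbH(U_k|V)\leq\E\psi(\ell m/2)\leq\psi(\theta m/2)+2\alpha\ln\frac1\theta\leq\psi(1)+\ln\frac\lambda2+2\ha\leq q(\lambda)+2\ha.
\end{align*}
In addition, $K(S_1)/b\leq3\ha$ by~\eqref{eq:crude}.
\end{itemize}
In the last two situations, $q(\lambda)\leq q(\alpha i)+3\alpha\leq q(\alpha i)+\ha$ for each $i$ in the sum. This proves~\eqref{eq:P1K} in all three.

We turn to (P2). For $i\leq N$ we have $\Pi(\alpha i)<3.5$, and $\Pi$ is $1$-Lipschitz. So Proposition~\ref{prop:star}(iv)--(v) gives $\delta_i\geq\Pi(\alpha i)-2\ha$. Also, $\Pi(\lambda)-q(\lambda)\geq0.18\min\{\lambda,1\}$ for all $\lambda\geq0$. Hence
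\begin{align}
\nu_i-\sigma_i\geq0.18\min\{\alpha i,1\}-\ha(\log_2\kappa+13).\label{eq:gain}
\end{align}
We bound the error term using $\ha\leq\alpha\ln(e/\alpha)$. Since $\alpha<2\cdot10^{-4}$, it is less than $0.05$. Since $\alpha\geq N^{-4}$ and $N\geq2^{16}$, it is also at most
\begin{align}
\alpha(1+4\ln N)(4\log_2N+13.01)<0.054\,\alpha N.\label{eq:err}
\end{align}
The right side of~\eqref{eq:gain} is non-decreasing in $i$. Its average over $s<i\leq N$ is therefore at least its average over $1\leq i\leq N$. The latter is at least $(0.09-0.054)\min\{\alpha N,1\}>0$, which proves (P2).

\subsection*{Case 4: $N\geq2^{16}$, $N^{-4}\leq\alpha\leq1/(8N)$, and any $n$}

The prices~\eqref{eq:price3} satisfy (P1) in every dimension, but peeling may now end at a star with more than $N$ points. Put $\mu=\sigma_N+3\alpha$. By~\eqref{eq:gain} and~\eqref{eq:err}, $\nu_i\geq\nu_N>\mu$ for $i\geq N$.

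By Proposition~\ref{prop:star}(iii), $\sigma_{i+1}-\sigma_i\geq1/i-1.39\alpha$. This is at least $6\alpha$ for $i\leq N$, and is positive for $i\leq0.7/\alpha$. For $i\geq0.7/\alpha$, we use $\chi^2<1/\alpha$ to get
\begin{align*}
\sigma_i\geq\tau(i)\geq D-\frac{\chi^2}{2i}>\ln\frac1\alpha-0.72>1+\ln N+3\alpha\geq\mu.
\end{align*}
Thus $\sigma_i>\mu$ for all $i>N$. If peeling ends with $s\geq N$, then~\eqref{eq:peel} gives~\eqref{eq:line}, strictly unless $S$ is an $N$-star.

For $s<N$, apply Proposition~\ref{prop:price} to $\nu_i'=\min\{\nu_i,\mu\}$. These prices are non-decreasing, satisfy (P1), and have $\nu_N'=\mu$. For $i\leq N$,
\begin{align*}
\nu_i'-\sigma_i\geq\alpha\min\{0.18i-0.054N,\ 6(N-i)+3\}.
\end{align*}
This bound is positive exactly when $i>0.3N$. For $i\leq0.9N$ the minimum is attained by the first entry, whose sum over $1\leq i\leq0.9N$ is positive. Hence (P2) holds.

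\subsection*{Case 5: $N\geq2^{16}$, $\alpha\leq N^{-4}$, and any $n$}

Here $\ha\leq N^{-3}$. Take $\mu=1+\ln N$, and note that $F^*\leq N\ln N$. Let $m=|S|$.

We first dispose of $m\neq N$. If $m\leq3N$, then~\eqref{eq:crude} gives $K(S)<1/(6N)$. If also $m\neq N$, it follows that
\begin{align*}
F(S)-N\ln N-\mu(m-N)=m\ln\frac mN-(m-N)-K(S)\geq\frac{(m-N)^2}{6N}-K(S)>0.
\end{align*}
If $m>3N$, monotonicity of $H_m^n(\alpha)$ gives $F(S)/m\geq\ln(3N)-1/N>\mu$. Thus $F(S)>\mu m>N\ln N+\mu(m-N)$.

It remains to treat $m=N$, where stars and subcubes compete. For monotone $T$, let $e(T)$ be the number of cube edges inside $T$, which is the total weight of its points. Put
\begin{align*}
\Gamma(T)\triangleq|T|\log_2|T|-2e(T),\qquad R(T)\triangleq K(T)-2\ha e(T).
\end{align*}
Let $h_2=h/\ln2$. For a split of $T$ with $|T|=m$ we have $e(T)=e(T_0)+e(T_1)+b$. Hence, by~\eqref{eq:chainK} and~\eqref{eq:low},
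\begin{align}
\Gamma(T)&=\Gamma(T_0)+\Gamma(T_1)+mh_2(b/m)-2b,\label{eq:Gam}\\
R(T)&\leq R(T_0)+R(T_1)+(m-2b)\alpha\left(\psi(d_b)+b\ha\right).\label{eq:R}
\end{align}
By~\eqref{eq:Gam} and induction, $\Gamma(T)\geq0$, with equality only for subcubes. Also $\Gamma(T)\leq\Gamma(B_{|T|})$, since $e(T)\geq|T|-1$.

Let $\zeta\triangleq R(B_N)/\Gamma(B_N)$. We claim that
\begin{align}
R(T)\leq\zeta\,\Gamma(T)\qquad\text{for all monotone $T$ with }|T|\leq N,\label{eq:ratio}
\end{align}
with equality only for $N$-stars and subcubes. Given the claim, a monotone $S$ of size $N$ satisfies
\begin{align}
K(S)\leq\ha N\log_2N+(\zeta-\ha)\Gamma(S)\leq\max\{\ha N\log_2N,\ K(B_N)\},\label{eq:dich}
\end{align}
because the middle term is affine in $\Gamma(S)\in[0,\Gamma(B_N)]$. This is the desired inequality $F(S)\geq F^*$, with the stated equality cases.

We prove~\eqref{eq:ratio} first for stars. For $s\leq2$, $R(B_s)=\Gamma(B_s)=0$. For $3\leq s\leq N$ we have $R(B_s)=\sum_{i=2}^s(\delta_i-2\ha)$. Apply Proposition~\ref{prop:star}(iii)--(iv), with $\E\psi(W)\geq\psi(1)\alpha(i-2)(1-\alpha N)$. This gives
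\begin{align}
R(B_s)=\alpha\ln2\cdot(s-1)(s-2)(1+\varepsilon_s),\qquad|\varepsilon_s|\leq2N^{-3}.\label{eq:Rstar}
\end{align}
Also $\Gamma(B_s)=(s-1)z(s)$, where
\begin{align*}
z(s)=\frac{s\log_2s}{s-1}-2=\log_2e-2+\int_0^1\log_2(1+u(s-1))\,du.
\end{align*}
The function $z$ is concave and $z(2)=0$, so $(s-2)/z(s)$ is increasing. Since $z(N)-z(N-1)\leq2/N$ and $z(N-1)\geq13$,
\begin{align*}
\frac{s-2}{z(s)}\leq\frac{N-3}{z(N-1)}\leq\left(1-\frac1{2N}\right)\frac{N-2}{z(N)}\qquad(3\leq s<N).
\end{align*}
With~\eqref{eq:Rstar}, this gives strict inequality in~\eqref{eq:ratio} for these stars. Writing $r=\log_2N$, we also obtain from~\eqref{eq:Rstar} that
\begin{align}
\zeta\geq\frac{\alpha N\ln2}{r-1.9}.\label{eq:zeta}
\end{align}

Any other monotone set has a split with $b\geq2$. If $m=2b$, the additional terms in~\eqref{eq:Gam} and~\eqref{eq:R} vanish. The claim, including its equality cases, thus follows by induction once we show that
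\begin{align}
\alpha\left(\psi(d_b)+b\ha\right)<\zeta\cdot\frac{h_2(p)-2p}{1-2p},\qquad p=\frac bm,\quad2\leq b<\frac m2,\quad m\leq N.\label{eq:twopoint}
\end{align}
The bounds $h_2(p)\geq4p(1-p)$ and $h_2(p)\geq p\log_2(1/p)+1.44p(1-p)$ give
\begin{align*}
\frac{h_2(p)-2p}{1-2p}\geq p\max\left\{2,\ \log_2\frac1p-0.56\right\}.
\end{align*}
The right side is increasing in $p$, and $p\geq b/N$. By~\eqref{eq:zeta}, it therefore suffices to show that
\begin{align}
\frac{\psi(d_b)}b+\ha<\frac{M\ln2}{r-1.9},\qquad M\triangleq\max\{2,\ r-\log_2b-0.56\}.\label{eq:last}
\end{align}
For $b=2$, this reads $\ha<0.34\ln2/(r-1.9)$, which holds because $\ha\leq N^{-3}$. For $b=3$, the left side is below $0.64$ and the right side is above $0.68$. For $b\geq4$ we have
\begin{align*}
r-1.9\leq M+\log_2b-1.34\leq\frac M2(\log_2b+0.66).
\end{align*}
The quantity $\psi(d_b)(\log_2b+0.66)/b$ is below $1.28$ for $b=4,5,6$. For $b\geq7$ and $d=d_b$, it is at most $0.75d(d+0.66)/(2^d-1)<1.18$. Since $1.28+\ha(r+1)<2\ln2$, inequality~\eqref{eq:last} follows. This completes the proof of Lemma~\ref{lem:line}.

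\begin{remark}\label{rem:switch}
For $N=2^r$, $r\geq16$ and $\alpha\leq N^{-4}$, we have $K(B_N)-\ha Nr=(\zeta-\ha)\Gamma(B_N)$. So $\Ham>\Proj$ exactly when $\zeta>\ha$. By~\eqref{eq:Rstar}, $\zeta/\alpha=(1+o(1))2^r\ln2/r$ as $r\to\infty$, while $\ha/\alpha=\ln(e/\alpha)+O(\alpha)$. The two quantizers therefore exchange roles at $\log_2(1/\alpha)=(1+o(1))2^r/r$.
\end{remark}

\section{Proof of Theorem~\ref{thm:stair}}\label{sec:stair}

\emph{Part (a).} The upper bound is achieved by the Hamming quantizer, by Proposition~\ref{prop:star}(i). For the lower bound, note that the prices~\eqref{eq:price1} satisfy (P1) in every dimension and for every $\alpha$. By~\eqref{eq:peel}, a monotone set of size $m$ satisfies $F(S)\geq F(B_s)+\sum_{i=s+1}^m\nu_i$ for some $s$. If $s\leq m_0$, use $F(B_s)\geq G(s)$ and~\eqref{eq:deficit}. If $s>m_0$, use $F(B_s)\geq(s-1)D-2C\kappa$. In both cases,
\begin{align*}
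F(S)\geq(m-1)D-4.5\,C\kappa.
\end{align*}
By shifting, this holds for all sets, and it is trivial for the empty set. Now sum over the cells and apply~\eqref{eq:cells}.

\emph{Part (b), achievability.} Draw $2^{n-r}$ independent uniform codewords, and let $f$ select a nearest one, at distance $\Delta$ from $X^n$. Use the output law of that codeword as a reference measure, as in Proposition~\ref{prop:star}(i). This bounds the loss $I(X^n;Y^n|f(X^n))$ by $D\,\E\Delta$. Averaged over the codebook,
\begin{align*}
\E\Delta\leq t+\sum_{j\geq t}\Pr(\Delta>j)\leq t+e^{-2^{-r}\binom nt}+n\,e^{-2^{-r}\binom n{t+1}}=t+o(1).
\end{align*}

\emph{Part (b), converse.} Cells of size below $\varepsilon2^r$ cover at most a fraction $\varepsilon$ of the cube. By~\eqref{eq:cells} and shifting, it therefore suffices to prove that $\liminf I(U;V)\geq tD$ for $U$ uniform on a monotone set $S$ with $|S|/n^{t-1}\to\infty$. We may assume that $I(U;V)\leq tD$.

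Let $p_j=\Pr(U_j=1|U^{j-1})$, which is at most $1/2$ by monotonicity. Fix $\xi\in(0,1/2)$. Let $A$ count the indices with $p_j>\xi$, and let $A'$ count the indices with $p_j\leq\xi$ and $U_j=1$. The chain rule and concavity of $c$ give
\begin{align*}
I(U;V)\geq\sum_jI(U_j;V_j|U^{j-1})=\sum_j\E\,c(p_j)\geq c(\xi)\,\E A+\tau(1/\xi)\,\E A'.
\end{align*}
A point of $S$ can be reconstructed sequentially from the positions counted by $A'$ and the string of its values at the positions counted by $A$. Hence, for every integer $a\geq1$, at most $2^a(n+1)^{t-1}$ points have $A\leq a$ and $A'<t$. By Markov's inequality,
\begin{align*}
\Pr(A'<t)\leq\frac{2^a(n+1)^{t-1}}{|S|}+\frac{tD}{a\,c(\xi)}.
\end{align*}
Letting $n\to\infty$ and then $a\to\infty$ shows that $\liminf I(U;V)\geq t\,\tau(1/\xi)$. Finally, $\tau(1/\xi)\to D$ as $\xi\to0$.

\end{document}
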